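# Three Features per Moment: The Optimal Size of Discriminative SO(2)-Invariant Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real features a continuous rotation-invariant layer needs in order to lose no information about $N$ complex Fourier moments. A recent construction of Karella et al. has $N^2$ real components and is minimal in the sense that none of its descriptors can be deleted. General dimension reduction gives $4N+O(1)$ components, while counting degrees of freedom requires only $2N-1$. We determine the optimum up to a logarithmic term. Every continuous discriminative map has at least $3N-2\log_2N-5$ components, and for all sufficiently large $N$ there is one with $3N$. We obtain equally tight bounds for moments with several radial functions, including complex and Zernike moments. The upper bound is an existence theorem, proved by compressing pairs of patterns equivariantly. The lower bound is a computation in $K$-theory.

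---

An invariant layer determines what the rest of a network can learn. If it merges two patterns that are not rotations of each other, no later layer can separate them. If it is continuous and merges no such patterns, then on compact sets every continuous invariant function factors through it [2]. The least width of such a layer is therefore the cost of exact invariance.

Karella et al. [1] study this problem for planar rotations. They prove that the magnitudes of the Fourier moments, together with one complex descriptor for each pair of moments, distinguish all orbits, and that each descriptor is needed. This compares their map with its own subcollections. Other maps can be much smaller: generic constructions use about twice the dimension of the orbit space, or four real features per complex moment [2, 3].

When all moments rotate with the same frequency, the problem is phase retrieval, and four features per moment are asymptotically necessary [4]. One might expect the same for Fourier moments. We show that the correct number is three. On average, a moment of odd frequency costs four features and a moment of even frequency costs two.

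This paper makes three contributions. First, we prove that **$3N$ continuous invariants suffice** for large $N$, for all inputs, including symmetric ones. Second, we prove a **matching lower bound**, up to $O(\log N)$, against all continuous invariant maps. Third, we extend both bounds to **moments with radial components**.

## 1 Background: Measuring the Size of an Invariant Map

### 1.1 Moments and Their Types

We identify $\mathrm{SO}(2)$ with the unit circle $\mathbb T\subset\mathbb C$. A moment has **type** $k$ if $g\in\mathbb T$ multiplies it by $g^k$. A list of $n$ complex moments with positive types $\mathbf k=(k_1,\dots,k_n)$ is a point of $V=\mathbb C^n$, with the action
$$g\cdot(x_1,\dots,x_n)=(g^{k_1}x_1,\dots,g^{k_n}x_n).$$
The Fourier moments $m_1,\dots,m_N$ have $\mathbf k=(1,\dots,N)$.

For a real pattern, the moments of negative type are conjugates of these. Moments of type $0$ are real and already invariant, so we omit them. Including them preserves our lower bounds and raises the upper bounds by their number.

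An invariant map $\Phi:V\to\mathbb R^M$ is **discriminative** if $\Phi(x)=\Phi(y)$ implies $y\in\mathbb T\cdot x$.

### 1.2 From Minimality to Smallest Size

The map of [1, Appendix B] consists of
$$|m_k|\quad(1\le k\le N),\qquad m_k^{\,j/\gcd(k,j)}\,m_j^{-k/\gcd(k,j)}\quad(1\le k<j\le N),$$
where the second expression is set to zero if $m_j=0$. It has $N^2$ real components. Replacing $m_j^{-1}$ by $\overline{m_j}$ makes it continuous and keeps the same information.

We replace minimality under deletion by the **optimal size**
$$e(\mathbf k)=\min\{M:\text{ some continuous invariant map }V\to\mathbb R^M\text{ is discriminative}\},$$
and write $e_N=e(1,\dots,N)$. Some regularity is necessary, since a single discontinuous real function can encode the whole orbit.

## 2 Building Invariant Maps of Optimal Size

### 2.1 Fourier Moments: Three Features per Moment

We call a map **homogeneous** if $\Phi(tx)=t\Phi(x)$ for all $t\ge0$.

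**Theorem 1.** *For every $N\ge1$,*
$$e_N\ge 3N-2\log_2N-5 .$$
*There is an $N_0$ such that, for every $N\ge N_0$,*
$$e_N\le 3N .$$
*The upper bound is achieved by a continuous, semialgebraic, homogeneous map.*

| Result | Real features for $m_1,\dots,m_N$ |
|---|---|
| Pairwise descriptors [1] | $N^2$ suffice |
| Generic invariants [2], max filters [3] | $4N+O(1)$ suffice |
| Dimension of the orbit space | $2N-1$ are necessary |
| **Theorem 1, large $N$** | **$3N$ suffice** |
| **Theorem 1, all $N$** | **$3N-2\log_2N-5$ are necessary** |

For $N=2^j+1$ with $j$ large, the proof gives the tighter range $3N-6\le e_N\le3N$.

### 2.2 Radial Components: Counting the Odd Types

Moment layers usually contain several moments of each type, one for each radial function.

**Theorem 2.** *Suppose that type $k$ occurs $\mu_k$ times, where $\mu_1\ge\dots\ge\mu_N\ge1$. Let $n=\sum_k\mu_k$, and let $a$ be the number of moments of odd type. If $\mu_1\le n/30$ and $n$ exceeds an absolute constant, then*
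$$2n+2a-2\log_2a-7\ \le\ e(\mathbf k)\ \le\ \max\{3n,\ 2n+2a-1\}.$$
*The upper bound is achieved by a continuous, semialgebraic, homogeneous map.*

The hypotheses imply $2a\ge n$, so
$$e(\mathbf k)=4a+2(n-a)-O(\log n).$$
The theorem covers all large rectangular grids of angular and radial frequencies with at least $30$ angular frequencies. It also covers complex and Zernike moments of order at most $D$ for large $D$, where $\mu_k=\lfloor(D-k)/2\rfloor+1$.

### 2.3 The Construction: Comparing Pairs of Patterns

A discriminative map gives an antisymmetric function $\Phi(x)-\Phi(y)$ that is nonzero on all pairs of distinct orbits. By a theorem of Weber, any such function with at least $3n$ components yields a discriminative map of the same size. We may therefore work with pairs of patterns, and we proceed in three steps.

1. We reduce to types that are powers of two (Appendix A).
2. We compress a pair of vectors in $\mathbb C^n$ of a common type from $4n$ real numbers to $\frac{17}{6}n+o(n)$. The compressed pair still determines how a rotation matching the two vectors would act on all higher types (Appendix B).
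3. We treat the types $2^s$ one at a time. At each stage, lower types cost about $17/6$ dimensions per moment, the current type costs four, and higher types cost two (Appendix C).

The most expensive stage is the one for the odd types, which costs about $4a+2(n-a)$. Appendix D derives the upper bounds and shows that this cost cannot be avoided.

## 3 Conclusion and Limitations

The smallest continuous discriminative map of $N$ Fourier moments has $3N-O(\log N)$ components. Generic dimension reduction therefore uses about $N$ more features than necessary, and the count of degrees of freedom is too small by about the same amount.

The upper bound does not provide a formula for use in a network. Our proof gives no numerical value for $N_0$, because it uses an asymptotic form of the nilpotence theorem. We do not claim that the map is polynomial or bi-Lipschitz, although the lower bound applies to such maps too. The exact value of $e_N$ is left open, as is the corresponding problem for $\mathrm O(2)$.

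## 4 Related Work

**Moment Invariants.** Flusser's basis [5] is discriminative where a reference moment is nonzero. Karella et al. [1] remove this restriction with quadratically many descriptors. Bujack et al. [6] subsequently prove discriminability of tensor contractions in three dimensions, without treating minimality.

**Small Separating Sets.** Dym and Gortler [2] separate orbits in a $D$-dimensional space with $2D+1$ generic invariants, and Cahill et al. [3] use $2D$ max filters. Qaddura [7] studies the stability of max filters for circle actions, under the name weighted phase retrieval. Dufresne and Jeffries [8] bound the size of polynomial separating sets for tori over algebraically closed fields. We know of no earlier upper bound on $e_N$ with leading constant below $4$, and no earlier lower bound with leading constant above $2$.

**Topological Methods.** Heinosaari, Mazzarella and Wolf [4] derive measurement bounds from non-embedding theorems for complex projective space. Our lower bound adapts the integrality method behind those theorems, due to Atiyah and Hirzebruch [9], to unequal types. The use of pairs is the deleted product method of Haefliger and Weber [10]. Our compression step was motivated by the dimension-lowering equivariant maps of Stolz [11] and Meyer [12] for cyclic groups. The transfer argument for stable Euler classes is standard; see Crabb [13].

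## Appendix A: From Invariant Maps to Euler Classes

From now on all maps are continuous, and $S(\cdot)$ denotes a unit sphere or sphere bundle.

### A.1 Results Used

A real vector bundle $\xi$ over $B$ has a **stable cohomotopy Euler class** $\gamma(\xi)\in\pi^0(B^{-\xi})$, where $B^{-\xi}$ is the Thom spectrum of $-\xi$ [13, 14]. This class is natural and multiplicative under direct sums. It vanishes if $\xi$ has a nowhere zero section. For complex $\xi$, its images in $K$-theory and in complex cobordism $MU$ correspond, under the Thom isomorphism, to the usual Euler classes.

We quote four results.

**(R1) Sections** [14; 15, §3]. If $B$ is homotopy equivalent to a finite complex of dimension less than $2(\operatorname{rank}\xi-1)$ and $\gamma(\xi)=0$, then $\xi$ has a nowhere zero section.

**(R2) Nilpotence.** There is a positive integer-valued function $\nu(k)=o(k)$ with the following property. For every connective $2$-local spectrum $X$ and every $i<k$, each element of $\pi_iX$ of Adams–Novikov filtration at least $\nu(k)$ is zero. This is the Hopkins–Smith form of the nilpotence theorem [16]; see [17, Theorem 3.30] and [18, Appendix B].

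**(R3) Embeddings** [10]. Let $K$ be a compact polyhedron with $2M\ge3(\dim K+1)$. Suppose there is a map $f:K^2\setminus\Delta\to S^{M-1}$ with $f(y,x)=-f(x,y)$, where $\Delta$ is the diagonal. Then $K$ embeds piecewise linearly in $\mathbb R^M$.

**(R4) Extensions** [19, Chapter VI]. In a separable metric space of dimension at most $M-1$, every map from a closed subset to $S^{M-1}$ extends to the whole space.

We also use the following standard observation.

**Lemma 3.** *If $B$ has the homotopy type of a finite complex and $\xi$ has a summand of odd rank, then a power of $2$ annihilates $\gamma(\xi)$.*

*Proof.* By multiplicativity, we may assume that $\xi$ has odd rank. Fibrewise multiplication by $-1$ defines an element $\epsilon$ of the ring $\pi^0(B_+)$ with degree $-1$ at every point. It fixes the zero section, so $\epsilon\gamma(\xi)=\gamma(\xi)$. The element $1+\epsilon$ vanishes at every point of a finite complex and is therefore nilpotent. Hence $2^i\gamma(\xi)=(1+\epsilon)^i\gamma(\xi)=0$ for large $i$. ∎

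### A.2 Removing Odd Factors from the Types

For types $\mathbf k$, put
$$X_{\mathbf k}=V/\mathbb T,\qquad F_{\mathbf k}=X_{\mathbf k}^2\setminus\Delta,\qquad B_{\mathbf k}=F_{\mathbf k}/\mathbb Z_2,$$
where $\mathbb Z_2$ exchanges the two orbits. These spaces are semialgebraic. In particular, $B_{\mathbf k}$ is homotopy equivalent to a finite complex of dimension at most $4n-2$.

Let $\lambda$ be the real line bundle of the double cover $F_{\mathbf k}\to B_{\mathbf k}$. Sections of $S(M\lambda)$ are the same as antisymmetric maps $F_{\mathbf k}\to S^{M-1}$.

Write $k_j=2^{s_j}o_j$ with $o_j$ odd, and let $\mathbf k^*=(2^{s_1},\dots,2^{s_n})$.

**Lemma 4.** *For $M\ge1$, the class $\gamma(M\lambda)$ vanishes on $B_{\mathbf k}$ if and only if it vanishes on $B_{\mathbf k^*}$.*

*Proof.* We show that vanishing passes from any list $\mathbf j$ to $\mathbf j'=(u_1j_1,\dots,u_nj_n)$ when all $u_i$ are odd. This suffices. Indeed, for $o=\prod_i o_i$ it applies to both steps of $\mathbf k^*\to\mathbf k\to o\mathbf k^*$, and the first and last actions have the same orbits.

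The map $x\mapsto(x_i^{u_i})_i$ identifies $X_{\mathbf j'}$ with $X_{\mathbf j}/\Gamma$, where $\Gamma=\prod_i\mathbb Z/u_i$ has odd order. Let $\widetilde F\subset F_{\mathbf j}$ be the preimage of $F_{\mathbf j'}$. The group $\Lambda=\Gamma^2\rtimes\mathbb Z_2$ acts on $\widetilde F$ with quotient $B_{\mathbf j'}$. All stabilizers lie in $\Gamma^2$, since the two entries of a point of $\widetilde F$ belong to different $\Gamma$-orbits. Consider
$$B''=\widetilde F\times_{\mathbb Z_2}E\Lambda\ \longrightarrow\ B'=\widetilde F\times_\Lambda E\Lambda\ \longrightarrow\ B_{\mathbf j'},$$
and pass to the Thom spectra of the pullbacks of $-M\lambda$.

The fibres of the second map are classifying spaces of groups of odd order. Using an equivariant triangulation of $\widetilde F$, we see that it induces an isomorphism on the $\mathbb Z_{(2)}$-homology of the Thom spectra. These spectra are bounded below, so it is a $2$-local equivalence.

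The first map is a covering of odd degree $|\Gamma|^2$. Its transfer, followed by the projection, multiplies homology by this degree. That composite is therefore a $2$-local equivalence too.

Thus pullback from $B_{\mathbf j'}$ to $B''$ is injective on $2$-local stable cohomotopy twisted by $-M\lambda$. On $B''$, the line bundle is also pulled back along $B''\to\widetilde F/\mathbb Z_2\subset B_{\mathbf j}$, so its Euler class $\gamma(M\lambda)$ is zero. Hence $\gamma(M\lambda)$ vanishes $2$-locally on $B_{\mathbf j'}$. By Lemma 3, it vanishes. ∎

## Appendix B: The Compression Map

The symmetry group of a pair of patterns is $G=\mathbb T^2\rtimes\langle\tau\rangle$. It acts on $\mathbb C^n\times\mathbb C^n$ by
$$(g,h)(x,y)=(gx,hy),\qquad\tau(x,y)=(y,x).$$
We call the elements $(g,h)\tau$ **swaps**. We need three kinds of real representations of $G$.

| Representation | Space | Action of $(g,h)$ | Action of $\tau$ |
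|---|---|---|---|
| $\sigma$ | $\mathbb R$ | $1$ | $-1$ |
| $\delta_s$ | $\mathbb C$ | $(gh)^{2^s}$ | identity |
| $\rho_s$ | $\mathbb C$ | $(h/g)^{2^s}$ | conjugation |

Exponents on representations denote direct sums. A nowhere zero equivariant map on a unit sphere extends to a homogeneous map that vanishes only at $0$.

### B.1 Retaining the Product of the Rotations

The Hopf map $(x,y)\mapsto(xy,|x|^2-|y|^2)$ takes values in $\delta_0\oplus\sigma$ and uses three dimensions per moment. In a block of six moments we can save one dimension.

**Lemma 5.** *There is a nowhere zero $G$-map $S(\mathbb C^6\times\mathbb C^6)\to\delta_0^6\oplus\sigma^5$.*

*Proof.* Put $d_i=|x_i|^2-|y_i|^2$, and start with the $G$-map
$$f(x,y)=(x_1y_1,\dots,x_6y_6,\ d_1+d_6,\dots,d_5+d_6)\in\mathbb R^{17}.$$
At a zero on the sphere we have $d_6\ne0$. Otherwise all $d_i$ and all $x_iy_i$ would vanish, forcing $x=y=0$. The zero set is therefore $Z\sqcup\tau Z$, where $Z$ is the compact part on which $d_6<0$. It satisfies
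$$Z\subset\Omega:=\{(x,y)\in S(\mathbb C^6\times\mathbb C^6):|x_1|>|y_1|,\ y_6\ne0\}.$$
The set $\Omega$ is open, $\mathbb T^2$-invariant and disjoint from $\tau\Omega$.

Let $\Sigma\subset\Omega$ be the subset on which $x_1$ and $y_6$ are positive real numbers. The action gives a homeomorphism $\mathbb T^2\times\Sigma\cong\Omega$. Dividing all coordinates by $x_1$ gives
$$\Sigma\cong\{|y_1|<1\}\times(0,\infty)\times\mathbb C^9\cong\mathbb R^{21}.$$
Choose a closed ball in $\Sigma$ whose interior contains $Z\cap\Sigma$. On its boundary, $f$ represents an element of $\pi_{20}(S^{16})$. This is the fourth stable homotopy group of spheres, which is zero. We can thus redefine $f$ inside the ball so that it has no zeros there.

Extend this change to $\Omega\sqcup\tau\Omega$ by equivariance. The change has compact support in that open set, so the resulting map is continuous, equivariant and nowhere zero. ∎

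### B.2 Retaining the Quotient of the Rotations

View $(x,y)$ as a $2\times n$ matrix with rows $x$ and $y$. Then $G$ is the group of monomial matrices in $\mathrm U(2)$, acting on the left.

Let $\mathfrak h$ be the space of traceless Hermitian $2\times2$ matrices, on which $\mathrm U(2)$ acts by conjugation. The $(1,1)$ and $(2,1)$ entries identify its restriction to $G$ with $\sigma\oplus\rho_0$. Let $\ell(n)$ be the least $\ell$ for which there is a nowhere zero $\mathrm U(2)$-map $S(\mathbb C^{2\times n})\to\mathfrak h^\ell$.

**Lemma 6.** *We have $\ell(n)=o(n)$.*

*Proof.* Taking the traceless part of $cc^*$ for every column $c$ shows that $\ell(n)\le n$.

Let $n\ge2$. On the unit sphere, the traceless part of $AA^*$ vanishes exactly on the Stiefel manifold $\mathrm{St}=\{A:AA^*=I/2\}$. The group $\mathrm U(2)$ acts freely on $\mathrm{St}$, and the quotient is a Grassmannian $\mathrm{Gr}$ of dimension $4n-8$. We use the same symbols for representations and their associated bundles over $\mathrm{Gr}$.

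Consider the complex bundle $\xi=\mathfrak h\otimes\mathbb C\cong\mathfrak h^2$. Its pullback to the projective bundle $\mathrm{St}/\mathbb T^2\to\mathrm{Gr}$ has the nowhere zero section $\operatorname{diag}(1,-1)$. By the projective bundle theorem, this pullback is injective on $MU^*$. Hence the $MU$-Euler class of $\xi$ is zero. Writing $\mathbb D$ for Spanier–Whitehead duality, this says that $\gamma(\xi)\in\pi_0\mathbb D(\mathrm{Gr}^{-\xi})$ has Adams–Novikov filtration at least one.

The class $\gamma(l\xi)$ is the image of $\gamma(\xi)^{\wedge l}$ under the map induced by the diagonal of $\mathrm{Gr}$. It therefore has filtration at least $l$. It lies in $\pi_{4n-8}$ of the connective spectrum $\Sigma^{4n-8}\mathbb D(\mathrm{Gr}^{-l\xi})$. For $l=\nu(4n)$, it vanishes $2$-locally by (R2). Since $\mathfrak h$ has rank three, Lemma 3 gives $\gamma(l\xi)=0$.

The rank of $l\xi$ may be too small for (R1), so we enlarge the bundle. Let $n'=\lceil n/2\rceil$. The bundle $\mathfrak h^{2l}\oplus\mathbb C^{2\times n'}$ has zero Euler class and rank at least $2n$. By (R1), it has a nowhere zero section. This is a nowhere zero equivariant map
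$$(\phi_1,\phi_2):\mathrm{St}\to\mathfrak h^{2l}\oplus\mathbb C^{2\times n'}.$$
Extend it equivariantly to the sphere by Tietze's theorem and averaging, allowing zeros outside $\mathrm{St}$. Let $\psi:\mathbb C^{2\times n'}\to\mathfrak h^{\ell(n')}$ be an equivariant map that vanishes only at $0$. Then
$$A\longmapsto\big(AA^*-\tfrac12I,\ \phi_1(A),\ \psi(\phi_2(A))\big)$$
has no zero on the sphere. Hence
$$\ell(n)\le\ell(\lceil n/2\rceil)+2\nu(4n)+1.$$
The finite number $\limsup\ell(n)/n$ is thus at most half of itself, so it is zero. ∎

### B.3 Combining the Two Maps

**Proposition 7.** *There are a constant $C$ and a function $\kappa(n)\le\frac{35}{12}n+C$ with the following property. Let $(g,h)$ act on $\mathbb C^n\times\mathbb C^n$ by $(g^{2^s},h^{2^s})$, and let $\tau$ exchange the factors. Then there is a homogeneous $G$-map $c=(d,p,\theta)$ into a representation of real dimension $\kappa(n)$. Its parts $d$, $p$ and $\theta$ take values in sums of copies of $\sigma$, $\delta_s$ and $\rho_s$ respectively, and*
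$$(x,y)\ne0,\ \ d(x,y)=0\quad\Longrightarrow\quad p(x,y)\ne0\ \text{ and }\ \theta(x,y)\ne0. \tag{1}$$

*Proof.* Let $s=0$. Pad with zeros and apply the homogeneous extension of Lemma 5 to each of $\lceil n/6\rceil$ blocks. Append the homogeneous extension of the map from Lemma 6, and collect all $\sigma$-components in $d$. Each of the two constructions vanishes only at the origin, which gives (1). The dimension is
$$\kappa(n)=17\lceil n/6\rceil+3\ell(n)=\tfrac{34}{12}n+o(n).$$
For general $s$, use the same map and pull back all actions along $(g,h)\mapsto(g^{2^s},h^{2^s})$, $\tau\mapsto\tau$. ∎

## Appendix C: The Comparison Map

In this appendix all types are powers of two. Write $V=V_0\oplus\dots\oplus V_r$, where $V_s=\mathbb C^{n_s}$ has type $2^s$. Subscripts such as $>s$ denote sums over the indicated levels. In particular, $\kappa_{<s}=\sum_{j<s}\kappa(n_j)$.

For a $G$-space $Y$, let $Y^\circ$ be the set of points fixed by no swap. It is open and invariant. A **comparison map** is a $G$-map to $S(\sigma^M)$.

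A pair $(x,y)\in V^2$ is fixed by some swap exactly when $y\in\mathbb T\cdot x$. Thus a comparison map on $(V^2)^\circ$ is the same as an antisymmetric map $F_{\mathbf k}\to S^{M-1}$.

**Lemma 8.** *Let $Y=Y^\circ$ be a separable metric $G$-space. If $\dim Y/G\le M-1$, then $Y$ has a comparison map. If $\dim Y/G\le M-2$, then any two comparison maps on $Y$ are $G$-homotopic.*

*Proof.* Comparison maps are sections of the $S^{M-1}$-bundle associated with the double cover $Y/\mathbb T^2\to Y/G$. Choose a countable, locally finite closed cover of $Y/G$ that trivializes this bundle. Extend a section over one member at a time, using (R4). For the second statement, do the same on $(Y/G)\times[0,1]$, starting with the given sections at the two ends. ∎

### C.1 Alignment

Let $c_j:V_j^2\to C_j$ be the map of Proposition 7. For $z\in C_0\oplus\dots\oplus C_{s-1}$, let $d(z)$, $p(z)$ and $\theta(z)$ collect the corresponding parts from all these levels. Define the invariant cone
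$$K_s=\{z:\ z=0,\ \text{ or }d(z)\ne0,\ \text{ or both }p(z)\ne0\text{ and }\theta(z)\ne0\},$$
with $K_0=\{0\}$.

Fix $0\le s\le r$, and put
$$P=K_s\times V_s^2,\qquad W=V_{>s}^2,\qquad q=2^{s+1}.$$
By (1), the formula $\pi(z,x,y)=(z,c_s(x,y))$ defines a homogeneous $G$-map $\pi:P\to K_{s+1}$ that vanishes only at $0$.

For $\zeta\in\mathbb T$ and $x\in V_{>s}$, let $\zeta*x$ be obtained by multiplying the $V_j$-component of $x$ by $\zeta^{2^{j-s-1}}$. Thus $g\cdot x=g^q*x$. Define an orthogonal involution of $W$ by
$$R_\zeta(x,y)=(\bar\zeta*y,\ \zeta*x).$$
Both of its eigenspaces have real dimension $2n_{>s}$. Regarding $\zeta$ as a point of $\rho_{s+1}$, a direct check on $(g,h)$ and on $\tau$ gives
$$\beta R_\zeta\beta^{-1}=R_{\beta\zeta}\qquad(\beta\in G). \tag{2}$$

For $u\in\mathbb C\setminus\{0\}$, write $u^{[k]}=|u|(u/|u|)^k$, and set $0^{[k]}=0$. Let $\theta_{j,i}$ be the $\rho_j$-coordinates of $z\in K_{s+1}$. Then
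$$\omega(z)=\sum_{j\le s}\sum_i\theta_{j,i}^{[2^{s+1-j}]}$$
defines a homogeneous $G$-map $\omega:K_{s+1}\to\rho_{s+1}$.

**Lemma 9.** *If a swap fixes a nonzero point $z\in K_{s+1}$, then $p(z)\ne0$ and $\omega(z)\ne0$. Moreover, the swap acts on $W$ as $R_{\omega(z)/|\omega(z)|}$.*

*Proof.* Let the swap be $(g,h)\tau$. It negates $d(z)$, so $d(z)=0$. By the definition of $K_{s+1}$, both $p(z)$ and $\theta(z)$ are nonzero.

A nonzero coordinate of $p(z)$ gives $(gh)^{2^j}=1$ for some $j\le s$. Hence $(gh)^{2^s}=1$.

Each coordinate of $\theta(z)$ satisfies $\theta_{j,i}=(h/g)^{2^j}\,\overline{\theta_{j,i}}$. If it is nonzero, the square of its phase is $(h/g)^{2^j}$. In all cases,
$$\theta_{j,i}^{[2^{s+1-j}]}=|\theta_{j,i}|\,(h/g)^{2^s}=|\theta_{j,i}|\,h^q .$$
So $\omega(z)$ is a positive multiple of $h^q$. Finally, $g^q=\bar h^q$, and the swap sends $(x,y)\in W$ to $(g^q*y,\ h^q*x)=R_{h^q}(x,y)$. ∎

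### C.2 Existence

**Proposition 10.** *The space $(V^2)^\circ$ has a comparison map provided that*
$$M\ge\kappa_{<r+1}+1\qquad\text{and}\qquad M\ge\kappa_{<s}+4n_s+2n_{>s}-1\quad(0\le s\le r). \tag{3}$$

*Proof.* Put $Y_s=K_s\times V_{\ge s}^2$, so that $Y_0=V^2$. We construct a comparison map on $Y_s^\circ$ by downward induction on $s$. For $s=r+1$, the orbit space has dimension at most $\kappa_{<r+1}\le M-1$, and Lemma 8 applies.

Now let $s\le r$, and use the notation of C.1. Then $Y_s=P\times W$ and $Y_{s+1}=K_{s+1}\times W$. The comparison map on $Y_{s+1}^\circ$ pulls back to a comparison map $f'$ on the open set
$$U'=(\pi\times\mathrm{id})^{-1}(Y_{s+1}^\circ)\subset Y_s^\circ .$$

*Step 1: the points outside $U'$.* Define invariant sets, both stable under positive scaling, by
$$\mathcal A=\{b\in P^\circ:\text{some swap fixes }\pi b\},\qquad \mathcal N=\{b\in P^\circ:p(\pi b)\ne0,\ \omega(\pi b)\ne0\}.$$
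The set $\mathcal N$ is open in $P$. Since $0\notin P^\circ$, Lemma 9 gives $\mathcal A\subset\mathcal N$. For $b\in\mathcal N$, write $R_b=R_{\omega(\pi b)/|\omega(\pi b)|}$. We claim that
$$Y_s^\circ\setminus U'=\{(b,w):b\in\mathcal A,\ R_bw=w\}. \tag{4}$$

The inclusion $\supset$ follows from Lemma 9. Conversely, let $(b,w)\in Y_s^\circ$, and suppose that a swap $\beta$ fixes $(\pi b,w)$. Then $b\ne0$, since otherwise $\beta$ would fix $(b,w)$.

Suppose that a swap $\beta'$ fixes $b$. Both $\beta$ and $\beta'$ then fix $\pi b\ne0$, so they agree on $W$ by Lemma 9. Hence $\beta'$ fixes $(b,w)$, a contradiction. Thus $b\in P^\circ$, and so $b\in\mathcal A$. Lemma 9 now gives $R_bw=\beta w=w$, which proves (4).

In particular, $Y_s^\circ$ is the union of $U'$ and the open set $U=\mathcal N\times W$.

*Step 2: a deformation of $U$.* For $(b,w)\in U$, let $w^\pm=\frac12(w\pm R_bw)$, and set
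$$H_t(b,w)=\big(|b|^{-t}b,\ (1-t)w^++w^-\big),\qquad0\le t\le1 .$$
This homotopy is equivariant by (2). Since $R_b$ is unchanged by scaling $b$, it is a deformation retraction of $U$ onto
$$E=\{(b,w):b\in\mathcal N,\ |b|=1,\ R_bw=-w\}.$$
By (4), a point of $U$ lies in $U'$ exactly when $b\notin\mathcal A$ or $w^-\ne0$. Therefore $H_t$ preserves $U\cap U'$.

*Step 3: the dimension of $E/G$.* No swap fixes a point $b\in\mathcal N$. If $(g,h)$ fixes $b$, then $p(\pi b)\ne0$ and $\theta(\pi b)\ne0$ give
$$(gh)^{2^s}=(h/g)^{2^s}=1.$$
Hence $g^q=h^q=1$. The stabilizer of $b$ is therefore finite and acts trivially on $W$.

It follows that $E/G$ is a vector bundle of rank $2n_{>s}$ over $\{b\in\mathcal N:|b|=1\}/G$. These points $b$ lie in a sphere of dimension $\kappa_{<s}+4n_s-1$, within the open set on which the two-dimensional group $G$ has finite stabilizers. Consequently,
$$\dim E/G\le\kappa_{<s}+4n_s-3+2n_{>s}\overset{(3)}{\le}M-2 .$$

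*Step 4: gluing.* By Lemma 8, there is a comparison map $f_E$ on $E$, and its restriction to $E\cap U'$ is $G$-homotopic to that of $f'$. Put $f=f_E\circ H_1$ on $U$. On $U\cap U'$, Step 2 gives $G$-homotopies
$$f=f_E\circ H_1\simeq f'\circ H_1\simeq f'.$$
Let $f_t$ be the resulting homotopy from $f$ to $f'$.

Choose an invariant function $\chi:Y_s^\circ\to[0,1]$ that equals $0$ near the complement of $U'$ and $1$ near the complement of $U$. This is possible because these complements are disjoint closed invariant sets. Use $f_{\chi(y)}(y)$ at points $y\in U\cap U'$, use $f$ outside $U'$, and use $f'$ outside $U$. The result is a comparison map on $Y_s^\circ$. ∎

## Appendix D: Invariant Maps of Optimal Size

### D.1 Invariance and Discriminability

**Proposition 11.** *If $M\ge3n$ and $\gamma(M\lambda)=0$ on $B_{\mathbf k}$, then there is a continuous, semialgebraic, homogeneous map $\Phi:V\to\mathbb R^M$ that is invariant and discriminative.*

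*Proof.* Since $4n-2<2(M-1)$, (R1) gives an antisymmetric map $F_{\mathbf k}\to S^{M-1}$.

Choose a semialgebraic homeomorphism $\varphi$ from $S(V)/\mathbb T$ to a compact polyhedron $Q$, placed in an affine hyperplane that misses the origin. The cone $K=\{tz:0\le t\le1,\ z\in Q\}$ is homeomorphic to the image of the unit ball in $X_{\mathbf k}$. It has dimension $2n-1$, and $K^2\setminus\Delta\subset F_{\mathbf k}$. By (R3), there is a piecewise linear embedding $\iota:K\to\mathbb R^M$. We may assume that $\iota(0)=0$.

For some $\varepsilon>0$, the map $t\mapsto\iota(tz)$ is linear on $[0,\varepsilon]$ for every $z\in Q$. Define
$$\Phi(x)=|x|\ \iota\big(\varepsilon\,\varphi[x/|x|]\big),\qquad\Phi(0)=0 .$$
This map is continuous, semialgebraic, homogeneous and invariant. For $0<|x|\le1$ it equals $\iota(\varepsilon|x|\,\varphi[x/|x|])$, so it separates the orbits in the unit ball. By homogeneity, it separates all orbits. ∎

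*Proof of the upper bounds in Theorems 1 and 2.* Assume the hypotheses of Theorem 2, and let $M=\max\{3n,2n+2a-1\}$. We check (3) for $\mathbf k^*$. Here $n_0=a$ and $r\le\log_2n$.

Put $\mu_k=0$ for $k>N$. Since the multiplicities do not increase,
$$n_s-n_{>s}=\sum_{i\ge1}(-1)^{i-1}\mu_{i2^s}\in[0,\mu_1]. \tag{5}$$
In particular, $n_0\ge n/2$.

For $s=0$, condition (3) reads $M\ge2n+2a-1$, which holds. For $1\le s\le r+1$, we have $n_{<s}\ge n/2$, so Proposition 7 gives
$$\kappa_{<s}\le3n_{<s}-\frac n{24}+C(1+\log_2n).$$
By (5), we also have $4n_s+2n_{>s}\le3n_{\ge s}+n/30$, where $n_{r+1}=0$. Adding the two estimates gives
$$\kappa_{<s}+4n_s+2n_{>s}\le3n-\frac n{120}+C(1+\log_2n)\le3n-1$$
once $n$ exceeds an absolute constant. All conditions in (3) follow.

Proposition 10 now shows that $\gamma(M\lambda)=0$ on $B_{\mathbf k^*}$. By Lemma 4, the same holds on $B_{\mathbf k}$, and Proposition 11 gives the map.

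For Theorem 1, take all $\mu_k=1$. Then $n=N$ and $a=\lceil N/2\rceil$, so $M=3N$. ∎

### D.2 Minimality

Let $\alpha(i)$ be the number of ones in the binary expansion of $i$.

**Proposition 12.** *Let $\mathbf k$ be any list of $n$ positive types, of which $a\ge1$ are odd. Then*
$$e(\mathbf k)\ge2n+2a-2\alpha(a-1)-7 .$$
*If $a$ is odd, the constant $7$ can be replaced by $5$.*

*Proof.* The case of even $a$ follows from the case of odd $a$. To see this, set one moment of odd type to zero and use $\alpha(a-2)=\alpha(a-1)-1$. We therefore assume that $a$ is odd. We also assume $n\ge2$, since the claim is trivial for $n=1$.

Let $\Phi:V\to\mathbb R^M$ be invariant and discriminative, and put $q=\lceil M/2\rceil$. The difference $\Phi(x)-\Phi(y)$ is a nowhere zero section of $M\lambda$. By Lemma 4, $\gamma(2q\lambda)$ vanishes on $B_{\mathbf k^*}$. Passing to $K$-theory gives
$$(1-\lambda\otimes\mathbb C)^q=0\quad\text{in }K(B_{\mathbf k^*}). \tag{6}$$
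From now on $V=\bigoplus_sV_s$ carries the types $\mathbf k^*$, so $n_0=a$.

*Step 1: a family of pairs.* Over $\mathbb{CP}^{a-1}=S(V_0)/\mathbb T$, let $L$ be the line bundle associated with type $1$. Then $K(\mathbb{CP}^{a-1})=\mathbb Z[t]/(t^a)$, where $t=L-1$. The bundle
$$(S(V_0)\times V)/\mathbb T=\bigoplus_sn_sL^{2^s}$$
has the nowhere zero section $[u]\mapsto[u,u]$. Let $\eta$ be the Hermitian orthogonal complement of this section.

For $[u,v]\in S(\eta)$, the points $u+v$ and $u-v$ lie in different orbits. Indeed, suppose that $g\cdot(u+v)=u-v$. Taking the Hermitian product with $u$ gives $g=1$, and then $v=0$, a contradiction. We obtain a map
$$S(\eta)\to F_{\mathbf k^*},\qquad[u,v]\mapsto([u+v],[u-v]).$$
It carries the involution $v\mapsto-v$ to the exchange of the two orbits.

*Step 2: a divisibility condition.* Let $\epsilon$ be the complex sign representation of $\mathbb Z_2$. By the equivariant Gysin sequence, the kernel of
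$$K(\mathbb{CP}^{a-1})[\epsilon]/(\epsilon^2-1)\longrightarrow K_{\mathbb Z_2}(S(\eta))=K(S(\eta)/\mathbb Z_2)$$
is generated by $\sum_i(-\epsilon)^i\Lambda^i\eta$. By (6) and Step 1, this kernel contains $(1-\epsilon)^q$. Setting $\epsilon=-1$ shows that $\sum_i\Lambda^i\eta$ divides $2^q$ in $\mathbb Z[t]/(t^a)$.

Since $\eta\oplus\mathbb C=\bigoplus_sn_sL^{2^s}$, we have $2\sum_i\Lambda^i\eta=\prod_s(1+L^{2^s})^{n_s}$. Hence the coefficient of $t^{a-1}$ in the power series
$$2^{q+1}\prod_s\big(1+(1+t)^{2^s}\big)^{-n_s} \tag{7}$$
is an integer.

*Step 3: the coefficient.* Substitute $t=2y$, and let $z=y(1+y)$, so that $(1+t)^2=1+4z$. For $s\ge1$, the expression $\frac12\big(1+(1+4z)^{2^{s-1}}\big)$ is a polynomial in $2z$ with integer coefficients and constant term $1$. Therefore (7) equals
$$2^{q+1-n}(1+y)^{-a}\sum_{j\ge0}b_j(2z)^j,\qquad b_j\in\mathbb Z,\quad b_0=1 .$$
Using $(1+y)^{-a}z^j=y^j(1+y)^{-(a-j)}$, we find that its coefficient of $t^{a-1}$ is
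$$2^{q+2-n-a}\sum_{j=0}^{a-1}(-1)^{a-1-j}\,b_j\,2^j\binom{2(a-1-j)}{a-1-j}. \tag{8}$$

The $2$-adic valuation of $\binom{2i}{i}$ is $\alpha(i)$. The term with $j=0$ thus has valuation $\alpha(a-1)$. Every other term has valuation at least $j+\alpha(a-1-j)$, and this is strictly larger:

- For $j=1$, the number $a-1$ is positive and even, so $\alpha(a-2)\ge\alpha(a-1)$.
- For $j\ge2$, we have $\alpha(a-1)\le\alpha(a-1-j)+\alpha(j)$ and $\alpha(j)<j$.

So the sum in (8) has valuation exactly $\alpha(a-1)$. Integrality forces $q\ge n+a-2-\alpha(a-1)$, and hence
$$M\ge2q-1\ge2n+2a-2\alpha(a-1)-5 .\qquad∎$$

*Proof of the lower bounds in Theorems 1 and 2.* Since $\alpha(a-1)\le\log_2a$, Proposition 12 gives the lower bound in Theorem 2.

For Theorem 1, take $n=N$ and $a=\lceil N/2\rceil$. For even $N$, the bound is $3N-2\log_2N-5$. For odd $N\ge3$, it is $3N-2\log_2(N+1)-4$, which is at least $3N-2\log_2N-5$ because $(N+1)^2\le2N^2$. The case $N=1$ is trivial.

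Finally, if $N=2^j+1$ with $j\ge2$, then $a$ is odd and $\alpha(a-1)=1$. This gives $e_N\ge3N-6$. ∎
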